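\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Inverse exit problems for skip-free processes:\\ prescribed finite spectra and realization by L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which laws occur for the time that an irreducible Markov process without upward jumps needs to cross its state space, a compact interval, from bottom to top. We prove a continuous-time counterpart of the Boyle--Handelman theorem. Given finitely many complex numbers $\rho_j$ with positive real parts, $\e^{-dw}\prod_j\rho_j/(\rho_j+w)$ is the Laplace transform of such a time for some delay $d$ if and only if $\sum_j\e^{-\rho_jt}>0$ for all $t>0$ and one $\rho_j$ is real and strictly smaller than the real parts of the others.

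The process can always be taken to be an explicit spectrally negative L\'evy process, conditioned to leave an interval at the top. We obtain the same kind of characterization for two classes of laws that allow infinitely many poles, each defined by a regularity condition on the L\'evy density.

In particular, after a sufficiently large deterministic delay, the crossing time of every additive-increase and multiplicative-decrease process, and of every reflected regular diffusion with finite scale and speed, has exactly the law of a conditioned L\'evy crossing time. We also obtain L\'evy processes that are exactly quasi-stationary on an interval after a finite time.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the time $\tau$ that a Markov process without upward jumps needs to travel from the bottom to the top of its state space, a compact interval. We call the law of $\tau$ the \emph{exit law}. A guiding example is the additive-increase and multiplicative-decrease (AIMD) process, a model of the window size in the Transmission Control Protocol. It climbs at unit speed and is multiplied by $p\in(0,1)$ at the points of a Poisson process of rate $\lambda$. Van der Hofstad, Kapodistria, Palmowski and Shneer \cite{HKPS} express its exit identities through two scale functions. The first is the transform of the exit law on $[0,b]$,
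\begin{equation}\label{eq:aimd}
Z_\uparrow(w;0,b)=\E_0[\e^{-w\tau}]=\Big(1+w\sum_{n\ge1}\frac{b^n}{n!}\prod_{i=1}^{n-1}(w+\lambda-\lambda p^i)\Big)^{-1};
\end{equation}
see also \cite{LL}. Their wider aim is to carry the theory of scale functions from L\'evy processes over to other skip-free processes. This raises two questions that computing examples cannot settle. Which functions of $w$ can appear in the place of \eqref{eq:aimd}? And does spatial inhomogeneity produce exit laws that L\'evy processes do not?

\paragraph{Main contribution of the paper.}
We answer these questions for irreducible processes and up to a deterministic delay. The answer is complete for transforms with finitely many poles, and holds under a regularity condition when there are infinitely many.

Let $\rho_1,\dots,\rho_n$ be complex numbers with positive real parts. Theorem \ref{thm:finite} states that an irreducible skip-free process with
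\begin{equation}\label{eq:product}
\E_0[\e^{-w\tau}]=\e^{-dw}\prod_{j=1}^n\frac{\rho_j}{\rho_j+w}
\end{equation}
exists for some $d\ge0$ if and only if, after renumbering,
\begin{equation}\label{eq:BH}
\rho_1\text{ is real},\qquad \rho_1<\re\rho_j\ \text{ for }j\ge2,\qquad \sum_{j=1}^n\e^{-\rho_jt}>0\ \text{ for all }t>0 .
\end{equation}
In that case, for every large $d$, we construct a L\'evy process $t-S_t$, with $S$ a subordinator, that satisfies \eqref{eq:product} when conditioned to leave $[0,d)$ at the top. Although its state space is a continuum, the killed process has only finitely many eigenvalues. For $n=1$ it is exactly quasi-stationary after a finite time (Corollary \ref{cor:qsd}).

This is a special case of our main result, Theorem \ref{thm:main}. It covers compound Poisson laws whose L\'evy density is locally bounded and locally dominates a multiple of its convolution square. It also covers infinite products with the $\rho_j$ in a sector, under a lower bound on the L\'evy density near zero. Within these classes we characterize the exit laws and show that L\'evy processes realize all of them. The realization is essentially unique (Theorem \ref{thm:unique}). The classes contain the exit laws of all AIMD processes and of all reflected regular diffusions with finite scale and speed (Theorem \ref{thm:examples}). Thus, for every large $a$, there is a L\'evy process whose classical scale functions satisfy
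\begin{equation}\label{eq:aimdlevy}
\frac{W^{(0)}(a)}{W^{(w)}(a)}=\e^{-(a-b)w}\,Z_\uparrow(w;0,b)\qquad\text{for all }w\ge0 .
\end{equation}

The direct problem has a long history. For birth-and-death chains, \eqref{eq:product} holds with $d=0$ and with the $-\rho_j$ the eigenvalues of the killed generator \cite{KM,Keilson}. Brown and Shao \cite{BS} extended this to finite skip-free chains, whose eigenvalues may be complex; see also \cite{AW,CP,Fill}. Diffusions are treated in \cite{Kent}, and the scale functions and spectra of general one-sided processes in \cite{NY,Yamato}. For real spectra, converse results are given in \cite{MZ,Yamazato}. L\'evy processes with a prescribed function $x\mapsto W^{(0)}(x)$ are constructed in \cite{HK}, whereas we prescribe $w\mapsto W^{(w)}(a)$. Vidmar \cite{Vidmar} studies the different question of whether the family of all passage laws determines the process.

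The closest earlier result is in discrete time. Boyle and Handelman \cite{BH} proved that a list of nonzero complex numbers is the nonzero spectrum of a primitive matrix if and only if it satisfies a Perron condition and sign conditions on its power sums. Laffey \cite{Laffey} gave a construction by Hessenberg matrices when the power sums are positive. These theorems need additional zero eigenvalues, and the transition matrices of a finite continuous-time chain have none. In \eqref{eq:product} the delay takes their place.

\paragraph{Kendall's identity in reverse as a main method.}
Kendall's identity gives the L\'evy density of the passage times of $t-S_t$ in terms of convolution powers of the law of $S_1$; this is exploited in \cite{BKKK}. We use it in the opposite direction. Let $F$ be the reciprocal of the prescribed transform, without its delay. We solve $G+G'/a=F$ and take as jump density, up to an exponential factor,
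\begin{equation}\label{eq:formula}
\nu(t)=-\frac1{2\pi\ii\,t}\int\e^{tu}G(u)^{t/a}\,\dd u,\qquad 0<t<a .
\end{equation}
This is a convolution power of negative order, and the main task is to show that $\nu\ge0$. The idea of correcting the characteristic function slightly, and relying on the Perron condition to keep positivity, is Laffey's \cite{Laffey}. Signs of the coefficients of fractional powers of characteristic polynomials were studied in \cite{LLS}.

\paragraph{Organisation of the paper.}
Section \ref{sec:direct} derives conditions that every exit law satisfies. Section \ref{sec:inverse} contains the converse and its consequences. Section \ref{sec:disc} discusses what remains open.

\section{Exit laws of skip-free processes}\label{sec:direct}

A \emph{skip-free process on $[0,a]$} is a conservative Hunt process $X$ on $[0,a]$ that has no upward jumps, is absorbed at $a$, and reaches $a$ from $0$ almost surely. It is \emph{irreducible} if, for all $x<a$ and $\varepsilon>0$, it visits $[0,\varepsilon)$ with positive $\P_x$-probability. We write
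\[
\tau_x=\inf\{t\ge0\colon X_t\ge x\},\qquad m(x)=\E_0[\tau_x],\qquad H_w(x)=1/\E_0[\e^{-w\tau_x}],
\]
and $\tau=\tau_a$, $m=m(a)$, $H(w)=H_w(a)$. The exit law is the law of $\tau$ under $\P_0$. For bounded Borel $f$, put
\[
U_wf(x)=\E_x\int_0^\tau\e^{-wt}f(X_t)\,\dd t,\qquad Vf(x)=\E_0\int_0^{\tau_x}f(X_t)\,\dd t .
\]
Norms are supremum norms and a hat denotes the Laplace transform.

We use two classical facts. By Landau's theorem, the Laplace transform of a positive measure is singular at its abscissa of convergence, if that is finite. By the Paley--Wiener--Schwartz theorem, an entire function of exponential type at most $L$ that is polynomially bounded on the imaginary axis is the Laplace transform of a distribution supported in $[-L,L]$.

We start with analyticity. Versions of this result, proved by excursion theory, appear in \cite{NY,Yamato}.

\begin{thm}[Upward scale function]\label{thm:entire}
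For a skip-free process, $m(\cdot)$ is finite and continuous, and $\|V^n\|\le m^n/n!$. Hence $R_w=\sum_{n\ge0}w^nV^n$ and $K_w=R_wV$ are entire in $w$, with $\|R_w\|\le\e^{m|w|}$. For $w\ge0$, we have $H_w=R_w1$ and
\begin{equation}\label{eq:resolvent}
H(w)U_wf(x)=H_w(x)K_wf(a)-H(w)K_wf(x),\qquad H'(w)=K_wH_w(a).
\end{equation}
In particular, $H$ extends to an entire function of exponential type.
\end{thm}

\begin{proof}
Under $\P_0$ we have $X_{\tau_x}=x$, so $\P_x(\tau>t)\le\P_0(\tau>t)$ for all $x$. By the Markov property, $\tau$ has an exponential moment.

Quasi-left-continuity gives $\tau_y\uparrow\tau_x$ a.s.\ as $y\uparrow x$. For $x<a$, let $\tau_{x+}=\inf\{t\colon X_t>x\}$. At this time the process is at $x$, and it then exceeds $x$ immediately. The strong Markov property gives $\P_x(\tau_{x+}=0)=1$, so $\tau_{x+}=\tau_x$ a.s. Thus $m(\cdot)$ is continuous, and so is every $Vf$.

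Suppose that $|f|\le m(\cdot)^n/n!$. Splitting $[0,\tau_x)$ at the passage times of a fine partition of $[0,x]$, we obtain $|Vf(x)|\le\int_0^{m(x)}r^n\,\dd r/n!$. The bound on $V^n$ follows by induction.

The strong Markov property at $\tau_x$ gives
\begin{equation}\label{eq:UV}
U_0f=U_0f(0)-Vf .
\end{equation}
The function $\varphi(x)=\E_x[\e^{-w\tau}]=H_w(x)/H(w)$ satisfies $\varphi=1-wU_0\varphi$. By \eqref{eq:UV}, $H_w=1+wVH_w$, that is, $H_w=R_w1$. In the same way, the resolvent equation $U_wf=U_0(f-wU_wf)$ gives $U_wf=U_wf(0)H_w-K_wf$. Since $U_wf(a)=0$, we get $H(w)U_wf(0)=K_wf(a)$ and the first identity in \eqref{eq:resolvent}. The second follows from $\partial_wR_w=R_wVR_w$.
\end{proof}

By \eqref{eq:resolvent} and the identity $1-wU_w1(0)=1/H(w)$, the resolvent of the killed process extends meromorphically to $\mathbb C$, and its poles are exactly the zeros of $H$. In this sense the exit law encodes the spectrum.

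The next inequality is a continuous analogue of the trace inequalities of Loewy and London \cite{LoLo} and Johnson \cite{Johnson} for nonnegative matrices.

\begin{thm}[Trace inequality]\label{thm:trace}
For a skip-free process, $H'/H$ is the Laplace transform of a positive measure $\mathcal T$ of mass $m$. Thus the exit law is infinitely divisible, with drift $\mathcal T(\{0\})$ and L\'evy measure $\mathcal T(\dd t)/t$ on $(0,\infty)$. Moreover,
\begin{equation}\label{eq:JLL}
\mathcal T\big((t_1,t_2)\big)^2\le m\,\mathcal T\big([2t_1,2t_2]\big),\qquad 0<t_1<t_2 .
\end{equation}
\end{thm}

\begin{proof}
Partition $[0,a)$ into finitely many intervals $I_j=[y_j,y_{j+1})$. Let $u_j(\dd t)=\P_{y_j}(X_t\in I_j)\,\dd t$, let $m_j>0$ be its mass, and put $u=\sum_ju_j$. Starting from $0$, the process cannot visit $I_j$ before $\tau_{y_j}$. Hence $\sum_jm_j=m$ and, for $w\ge0$,
\[
\hat u(w)=\sum_jH_w(y_j)\,U_w\I_{I_j}(0)\longrightarrow U_wH_w(0)=H'(w)/H(w)
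\]
as the mesh tends to zero. So $u$ converges weakly to a measure $\mathcal T$ as claimed. Integrating in $w$ gives $\log H(w)=\int t^{-1}(1-\e^{-wt})\,\mathcal T(\dd t)$.

Fix $0<\varepsilon<t_1$, and put $J=[t_1,t_2]$ and $J'=[t_1-\varepsilon,t_2]$. Since $m(\cdot)$ is continuous, $\eta=\max_j\P_{y_j}(\tau_{y_{j+1}}>\varepsilon)$ tends to zero with the mesh. By \eqref{eq:UV}, $U_0\I_{I_j}\le m_j$ everywhere. For $z\in[y_j,y_{j+1}]$, split $u_j(J)$ according to whether $\tau_z\le\varepsilon$, and apply the Markov property at $\tau_z$ or at $\varepsilon$, respectively. This gives
\[
u_j(J)\le\E_z\int_{J'}\I_{I_j}(X_t)\,\dd t+\eta m_j .
\]
Let $\varsigma=\inf\{t\ge t_1\colon X_t\in I_j\}$ and $r_j=\P_{y_j}(\varsigma\le t_2)$. The strong Markov property at $\varsigma$ gives $u_j(J)\le r_jm_j$ and
\[
u_j(J+J')\ge r_j\big(u_j(J)-\eta m_j\big)\ge u_j(J)^2/m_j-\eta m_j .
\]
By the Cauchy--Schwarz inequality, $u(J+J')\ge u(J)^2/m-\eta m$. We let the mesh tend to zero, using the portmanteau theorem, and then let $\varepsilon\downarrow0$.
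\end{proof}

A \emph{Perron zero} of an entire function is a simple real zero that lies strictly to the right of all other zeros. For L\'evy processes, simplicity of the largest real zero was proved by Bertoin \cite{Bertoin} under an absolute continuity assumption.

\begin{thm}[Perron zero]\label{thm:perron}
For an irreducible skip-free process, $H$ has a simple zero $-\rho_1<0$ and no zeros with $\re w>-\rho_1$. If the line $\re w=-\rho_1$ carries only finitely many zeros, then $-\rho_1$ is a Perron zero.
\end{thm}

\begin{proof}
Let $\rho_1=\sup\{r\colon\E_0[\e^{r\tau}]<\infty\}>0$. On $\re w>-\rho_1$, the identities $H(w)\E_0[\e^{-w\tau}]=1$ and \eqref{eq:resolvent} hold by analytic continuation, so $H$ has no zeros there.

If $\rho_1=\infty$, then $H$ is zero-free and of exponential type, so $\tau$ is constant under $\P_0$. Its independent summands $\tau_x$ and $\tau-\tau_x$ are then constant, so $\tau=m-m(x)$ under $\P_x$. For $0<x<a$ this forbids a visit to the neighbourhood $\{y\colon m(y)<m(x)/2\}$ of $0$, contradicting irreducibility. Hence $\rho_1<\infty$, and $H(-\rho_1)=0$ by Landau's theorem.

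The function $h=H_{-\rho_1}$ is continuous, with $h(0)=1$ and $h(a)=0$. It is nonnegative, being the limit of $1/\E_0[\e^{r\tau_x}]$ as $r\uparrow\rho_1$. From $h=1-\rho_1Vh$ and \eqref{eq:UV} we get $h=\rho_1U_0h$. By irreducibility, $h>0$ on $[0,a)$.

For real $w>-\rho_1$, the functional $f\mapsto K_wf(a)=H(w)U_wf(0)$ is a positive measure on $[0,a)$. So is its norm limit $\pi(f)=K_{-\rho_1}f(a)$. Since $H(w)=1+wK_w1(a)$, the mass of $\pi$ is $1/\rho_1$. Therefore $H'(-\rho_1)=\pi(h)>0$.

Finally, let $n(\omega)$ be the multiplicity of $-\rho_1+\ii\omega$ as a zero of $H$. By Landau's theorem, $\hat{\mathcal T}=H'/H$ on $\re w>-\rho_1$, so
\[
1-n(\omega)=\lim_{\varepsilon\downarrow0}\varepsilon\int(1-\cos\omega t)\,\e^{(\rho_1-\varepsilon)t}\,\mathcal T(\dd t).
\]
Since $0\le1-\cos2x\le4(1-\cos x)$, we see that $n(\omega)\ge1$ implies $n(2\omega)\ge1$. One non-real zero on the line thus produces infinitely many.
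\end{proof}

\section{Inverse exit problems}\label{sec:inverse}

By a \emph{L\'evy process with unit drift} we mean $Y_t=Y_0+t-S_t$, where $S$ is a driftless subordinator. We recall some facts from \cite[Chapter 8]{Kyp}. Let $\psi(\theta)=\log\E_0[\e^{\theta Y_1}]$. For $w\ge0$, the scale function $W^{(w)}$ is the continuous function on $[0,\infty)$ with Laplace transform $1/(\psi(\theta)-w)$ for large $\theta$. It satisfies $W^{(w)}(0)=1$ and
\[
\E_x\big[\e^{-w\tau_a};\,Y\text{ reaches $a$ before }(-\infty,0)\big]=W^{(w)}(x)/W^{(w)}(a),\qquad 0\le x\le a .
\]
Conditioning on this event and stopping at $a$ is the Doob transform by $W^{(0)}$. It yields a skip-free process on $[0,a]$, which we call the \emph{conditioned process}. Its exit law is given by
\begin{equation}\label{eq:levyH}
H(w)=W^{(w)}(a)/W^{(0)}(a).
\end{equation}

In view of Theorem \ref{thm:trace}, we consider driftless infinitely divisible laws $\mu$ on $[0,\infty)$. We assume that $\mu$ has a L\'evy density $k$, and write
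\[
F(w)=1/\hat\mu(w)=\exp\int_0^\infty(1-\e^{-wt})k(t)\,\dd t .
\]
We treat two types of laws.
\begin{itemize}
\item[(P)] \emph{Compound Poisson type.} For each $K>0$ there is a constant $C_K$ such that $k\le C_K$ and $k*k\le C_Kk$ a.e.\ on $(0,K]$. This holds if $k$ is bounded, and bounded away from zero, on each $(0,K]$.
\item[(S)] \emph{Sectorial type.} We have $F(w)=\prod_j(1+w/\rho_j)$ for a nonempty finite or infinite list with $\sum_j1/|\rho_j|<\infty$ and $|\arg\rho_j|\le\beta<\pi/2$, so that $k(t)=t^{-1}\sum_j\e^{-\rho_jt}$. In addition,
\begin{equation}\label{eq:S}
\liminf_{t\downarrow0}\frac{k(t)}{(\log F(1/t))^2}>0 .
\end{equation}
\end{itemize}

We can now state the main result.

\begin{thm}[Characterization of exit laws]\label{thm:main}
For a law $\mu$ of type {\rm(P)} or {\rm(S)}, the following are equivalent.
\begin{itemize}
\item[\rm(i)] Some translate of $\mu$ is the exit law of an irreducible skip-free process.
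\item[\rm(ii)] The function $F$ extends to an entire function of exponential type with a Perron zero. For type {\rm(S)}, moreover, $k(t)>0$ for all $t>0$.
\item[\rm(iii)] For every sufficiently large $a$, there is a L\'evy process with unit drift whose conditioned process on $[0,a]$ is irreducible and for which
\begin{equation}\label{eq:goal}
W^{(w)}(a)=W^{(0)}(a)\,\e^{aw}F(w),\qquad w\ge0 .
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
By \eqref{eq:levyH}, (iii) implies (i).

For type (P) we have $F=\e^{\int k}(1+\hat s)$, where $s=\sum_{j\ge1}(-k)^{*j}/j!$ is integrable and locally bounded. If $F$ is entire of exponential type, the Paley--Wiener--Schwartz theorem lets us take $s$ bounded and supported in some $[0,L]$. By the Riemann--Lebesgue lemma, $\hat s(u)\to0$ as $|u|\to\infty$ in every half-plane $\re u\ge-r$. So $F$ has finitely many zeros in each such half-plane. The latter is also true for type (S).

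Assume (i), so that $H(w)=\e^{dw}F(w)$ for some $d$. By Theorems \ref{thm:entire} and \ref{thm:perron}, $F$ is entire of exponential type and has a Perron zero. For type (S), the density $tk(t)$ of $\mathcal T$ is analytic and nonnegative on $(0,\infty)$, and it is positive near $0$ by \eqref{eq:S}. Suppose that it has a zero, and let $2t_1$ be the smallest one. This zero has order at least two. With $t_2=t_1+\varepsilon$, the left side of \eqref{eq:JLL} is of exact order $\varepsilon^2$ and the right side is $O(\varepsilon^3)$, which is impossible. This proves (ii).

Now assume (ii), and let $-\rho_1<0$ be the Perron zero. It suffices to make $W^{(w)}(a)$ proportional to $\e^{aw}F(w)$, so for type (P) we renormalize $F$ to $1+\hat s=\e^{-\hat k}$. Throughout, $a$ is sufficiently large. The letters $c,C$ denote positive constants that may change from line to line but do not depend on $a$. Contours are oriented upwards.

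\medskip\noindent\emph{Step 1: the corrected function.}
Define
\[
G(u)=a\int_0^\infty\e^{-ar}F(u-r)\,\dd r .
\]
This function is entire and real on the real line, tends to $F$ locally uniformly as $a\to\infty$, and satisfies
\begin{equation}\label{eq:GF}
\big(\e^{au}G(u)\big)'=a\,\e^{au}F(u).
\end{equation}

For type (P), let $\Sigma=\{\re u\ge0\}$. Here $G=1+\hat s_a$ with $s_a(t)=as(t)/(a-t)$, and $|s_a-s|\le C|s|/a$. So $|G-F|\le C/a$ in any fixed half-plane $\re u\ge-r$. On $\Sigma$, the function $\log F=-\hat k$ is bounded, and hence $|G/F-1|\le C/a$.

For type (S), fix $\beta'\in(\beta,\pi/2)$ and let $\Sigma$ be the closed sector $|\arg u|\le\pi-\beta'$. We have $\re u\le-c|u|$ outside the interior of $\Sigma$, and $|u+\rho_j|\ge c(|u|+|\rho_j|)$ on $\Sigma$. Put $B(r)=\sum_j\log(1+r/|\rho_j|)$. This function is concave, with $B(0)=0$, $B'(0)<\infty$ and $B'(\infty)=0$. Comparing derivatives gives
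\begin{equation}\label{eq:logF}
|\log F(u)|\le CB(|u|)\quad(u\in\Sigma),\qquad \log F(r)\ge cB(r)\quad(r\ge0).
\end{equation}
For $u\in\Sigma$, the ratio $F(u-r)/F(u)=\prod_j(1-r/(u+\rho_j))$ differs from $1$ by at most $\e^{CrB'(|u|)}-1$. For all $u$, we have $|F(u-r)|\le\e^{B(|u|)+Cr}$. Therefore
\begin{equation}\label{eq:GS}
|G(u)/F(u)-1|\le CB'(|u|)/a\quad(u\in\Sigma),\qquad |G(u)|\le C\e^{B(|u|)}\quad(u\in\mathbb C).
\end{equation}

For both types we may thus define, with the logarithm real on $[0,\infty)$,
\[
\Phi(u)=u+a^{-1}\log G(u),\qquad u\in\Sigma .
\]
By \eqref{eq:GF}, $\Phi'=F/G$, so $|\Phi'-1|\le C/a$ on $\Sigma$, and $\Phi'(u)\to1$ as $u\to+\infty$. Any two points of $\Sigma$ are joined in $\Sigma$ by a path of length comparable to their distance. Hence $\Phi(u)-u$ is a contraction and $\Phi$ is injective. For $\re\theta\ge1$, the map $u\mapsto\theta-(\Phi(u)-u)$ preserves a disc in $\Sigma$ centred at $\theta$, of radius $1/2$ for type (P) and $c|\theta|$ for type (S). So $\Phi$ has an analytic inverse $\psi_*$ on $\re\theta\ge1$, with
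\begin{equation}\label{eq:inverse}
|\psi_*(\theta)-\theta|\le C|\theta|/a,\qquad|\psi_*'(\theta)-1|\le C/a .
\end{equation}

\medskip\noindent\emph{Step 2: the candidate jump density.}
For $\alpha,t>0$ we define $g_\alpha(t)$, the inverse Laplace transform of $G^\alpha$. For type (S), put
\[
g_\alpha(t)=\frac1{2\pi\ii}\int_{\partial\Sigma}\e^{tu}G(u)^\alpha\,\dd u .
\]
For type (P), put
\begin{equation}\label{eq:gP}
g_\alpha=\sum_{j\ge1}\binom\alpha js_a^{*j}=\sum_{j\ge1}\frac{(-\alpha)^j}{j!}k_a^{*j},\qquad\text{where}\quad k_a=\sum_{j\ge1}\frac{(-s_a)^{*j}}j .
\end{equation}
These series converge absolutely, since $|s_a^{*j}(t)|\le C^jt^{j-1}/(j-1)!$. We have $|k_a(t)|\le C\e^{Ct}$, and $\hat k_a=-\log G$ for large $\re u$. The precise meaning of \eqref{eq:formula} is
\begin{equation}\label{eq:nu}
\nu(t)=-g_{t/a}(t)/t,\qquad t>0 .
\end{equation}
For both types,
\begin{equation}\label{eq:crude}
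|\nu(t)|\le C\e^{Ct},\qquad t\ge1 .
\end{equation}
For type (P), this follows from the second series in \eqref{eq:gP} and $\alpha^j/j!\le\e^\alpha$. For type (S), the integrand is $\e^{t\Phi(u)}$, and $\re\Phi(u)\le1-c|u|$ on $\partial\Sigma$.

\medskip\noindent\emph{Step 3: positivity for long jumps.}
Choose $\delta>0$ such that $-\rho_1$ is the only zero of $F$ with $\re u\ge-\rho_1-3\delta$. By Step 1, $G$ has no zeros in this half-plane outside a fixed disc. By Hurwitz's theorem, it has exactly one zero $-\rho$ in the half-plane. This zero is simple and real, and $\rho\to\rho_1$ as $a\to\infty$. Also, $G(u)/(u+\rho)\to F(u)/(u+\rho_1)$ locally uniformly.

Let $\gamma$ be the boundary of $\Sigma\cup\{\re u\ge-\rho-2\delta\}$. The function $\log G$ continues analytically to this region, cut along $[-\rho-2\delta,-\rho]$. Its values on the two sides of the cut are $\log|G|\pm\ii\pi$, and
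\begin{equation}\label{eq:cut}
cr\le|G(-\rho-r)|\le Cr,\qquad0\le r\le2\delta .
\end{equation}

For $0<\alpha<1$, put $Q_\alpha=G^\alpha-1-\alpha(G-1)$. This is the error in the linear interpolation of $\alpha\mapsto G^\alpha$ between $0$ and $1$. Hence
\begin{equation}\label{eq:interp}
|Q_\alpha|\le\tfrac12\alpha(1-\alpha)\,|\log G|^2\max(1,|G|).
\end{equation}
Set $L=0$ for type (S). For $t\ge L+1$,
\[
g_\alpha(t)=\frac1{2\pi\ii}\int_{\partial\Sigma}\e^{tu}Q_\alpha(u)\,\dd u .
\]
Indeed, for type (S) the entire function $1+\alpha(G-1)$ contributes nothing, by \eqref{eq:GS} and Cauchy's theorem. For type (P), $Q_\alpha$ is the transform of the continuous function $g_\alpha-\alpha s_a$, and $s_a(t)=0$. At infinity $Q_\alpha=O(|\hat s_a|^2)$, so $Q_\alpha$ is integrable on vertical lines by Plancherel's theorem. Laplace inversion and a shift of the line give the formula.

We now move the contour to $\gamma$ and collect the jump across the cut:
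\begin{equation}\label{eq:hankel}
-g_\alpha(t)=\frac{\sin\pi\alpha}\pi\int_0^{2\delta}\e^{-(\rho+r)t}|G(-\rho-r)|^\alpha\,\dd r-\frac1{2\pi\ii}\int_\gamma\e^{tu}Q_\alpha(u)\,\dd u .
\end{equation}
On $\gamma$ we have $\re u\le-\rho-2\delta$, and on bounded parts of $\gamma$ the function $\log G$ is bounded uniformly in $a$. On the rest, $|\log G|\le C|\hat s_a|$ for type (P). For type (S), $|\log G(u)|\le C(1+B(|u|))=o(|u|)$ and $\re u\le-c|u|$ there. By \eqref{eq:interp}, the last term in \eqref{eq:hankel} therefore has modulus at most $C\alpha(1-\alpha)\e^{-(\rho+2\delta)t}$.

Using \eqref{eq:cut} and $\alpha(1-\alpha)\le\pi^{-1}\sin\pi\alpha\le\alpha$, we conclude that
\[
\alpha(1-\alpha)\,\e^{-\rho t}\big(ct^{-2}-C\e^{-2\delta t}\big)\le-g_\alpha(t)\le C\alpha\,\e^{-\rho t},\qquad t\ge L+1,\quad0<\alpha<1 .
\]
The factor $\alpha(1-\alpha)$ is common to the main term and the error. Hence there is a $t_0$, \emph{independent of $a$}, such that
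\begin{equation}\label{eq:long}
0<\nu(t)\le C\e^{-\rho t}/a,\qquad t_0\le t<a .
\end{equation}

\medskip\noindent\emph{Step 4: positivity for short jumps.}
We show that
\begin{equation}\label{eq:short}
|a\nu(t)-k(t)|\le Ck(t)/a\qquad\text{for a.e. }t\in(0,t_0].
\end{equation}
Write $\alpha=t/a$, so that $a\nu(t)=-g_\alpha(t)/\alpha$.

For type (P), we have $G/F=1+\hat f_a$ with $f_a=(s_a-s)*\sum_{j\ge0}k^{*j}/j!$. Hence $k_a=k+\sum_{j\ge1}(-f_a)^{*j}/j$. On $(0,t_0]$, outside one null set, $k^{*j}\le C^jk$ for all $j\geq1$. This gives in turn $|s|\le Ck$, $|f_a|\le Ck/a$ and $|k_a-k|\le Ck/a$. By \eqref{eq:gP}, it also gives $|g_\alpha+\alpha k_a|\le C\alpha^2k$ for all $\alpha\le1$. This proves \eqref{eq:short}.

For type (S), let $u\in\partial\Sigma$ and $r=|u|$. By \eqref{eq:logF} and \eqref{eq:GS},
\[
|G(u)^\alpha-1-\alpha\log F(u)|\le C\alpha B'(r)/a+C\alpha^2(1+B(r))^2\,\e^{Ctr/a}.
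\]
We integrate against $\e^{tu}\,\dd u/(2\pi\ii)$. The constant $1$ gives $0$. After an integration by parts, $\log F$ gives $-t^{-1}\sum_j\e^{-\rho_jt}=-k(t)$. For the error we use $|\e^{tu}|\le\e^{-ctr}$, integrate the term with $B'$ by parts, and apply the concavity bound $B(r)\le(1+rt)B(1/t)$. We obtain
\[
|g_\alpha(t)+\alpha k(t)|\le C\frac\alpha aB(1/t)+C\frac{\alpha^2}t\big(1+B(1/t)\big)^2\le C\frac\alpha a\big(1+B(1/t)\big)^2 .
\]
Since $k$ is continuous and positive, \eqref{eq:S} and \eqref{eq:logF} give $(1+B(1/t))^2\le Ck(t)$ on $(0,t_0]$. This proves \eqref{eq:short} again.

Put $\kappa=\rho_1/2$. Together, \eqref{eq:long} and \eqref{eq:short} show that
\begin{equation}\label{eq:positive}
\nu\ge0\ \text{ a.e.\ on }(0,a),\qquad\int_0^a\e^{\kappa t}\,t\nu(t)\,\dd t\le C/a .
\end{equation}
Beyond $a$, the function $\nu$ may change sign.

\medskip\noindent\emph{Step 5: the Laplace exponent.}
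We claim that, for some $\theta_0$ independent of $a$,
\begin{equation}\label{eq:kendall}
\psi_*'(\theta)=1-\int_0^\infty\e^{-\theta t}\,t\nu(t)\,\dd t,\qquad\re\theta\ge\theta_0 .
\end{equation}
For type (P), $u=\psi_*(\theta)$ solves $u=\theta+\hat k_a(u)/a$. Lagrange's expansion gives
\[
\psi_*'(\theta)=\sum_{j\ge0}\frac1{j!\,a^j}\,\frac{\dd^j}{\dd\theta^j}\hat k_a(\theta)^j .
\]
For $j\ge1$, the $j$th term is the transform of $(-t/a)^jk_a^{*j}(t)/j!$, so \eqref{eq:kendall} follows from \eqref{eq:gP}. For type (S), Fubini's theorem and the residue at the only pole $u=\psi_*(\theta)$ in $\Sigma$ give
\[
\int_0^\infty\e^{-\theta t}t^2\nu(t)\,\dd t=-\frac1{2\pi\ii}\int_{\partial\Sigma}\frac{\dd u}{(\theta-\Phi(u))^2}=\psi_*''(\theta).
\]
We integrate in $\theta$, using $\psi_*'(+\infty)=1$ and the integrability of $t\nu(t)$ at $0$, and again obtain \eqref{eq:kendall}.

Next we remove the jumps longer than $a$. Put
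\[
\psi_1(\theta)=\psi_*(\theta)-\int_a^\infty\e^{-\theta t}\nu(t)\,\dd t .
\]
Then $\psi_1'(\theta)=1-\int_0^a\e^{-\theta t}t\nu(t)\,\dd t$, so $\psi_1$ extends to an entire function. By \eqref{eq:inverse} and \eqref{eq:crude}, with $\theta_0$ fixed large enough, $\psi_1(\theta_0)=\theta_0+O(1/a)$. By \eqref{eq:positive}, $\psi_1'=1+O(1/a)$ on $[-\kappa,\theta_0]$. Hence $b_0:=-\psi_1(-\kappa)=\kappa+O(1/a)$ is positive. Define
\begin{equation}\label{eq:psi}
\psi(\theta)=\psi_1(\theta-\kappa)+b_0\e^{-2a\theta}
=\theta-\int_0^a(1-\e^{-\theta t})\,\e^{\kappa t}\nu(t)\,\dd t-b_0(1-\e^{-2a\theta}).
\end{equation}
By \eqref{eq:positive}, this is the Laplace exponent of a L\'evy process $Y$ with unit drift.

The conditioned process is irreducible. Indeed, on its way to $a$ it spends a positive time in $(a-1,a)$. By \eqref{eq:long}, it jumps from there into any given interval $(0,\varepsilon)$ at a positive rate.

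\medskip\noindent\emph{Step 6: the scale function.}
Fix $a$ and $w\ge0$, and put $\chi(\theta)=\psi(\theta+\kappa)$. Both $\chi-\psi_*$ and $\chi'-\psi_*'$ are $O(\e^{-a\re\theta})$ on $\re\theta\ge\theta_0$. The continuous function $x\e^{-\kappa x}W^{(w)}(x)$ has Laplace transform $\chi'/(\chi-w)^2$, which is $O(|\theta|^{-2})$ far to the right by \eqref{eq:inverse}. So, for large $\theta_1$,
\[
a\,\e^{-\kappa a}W^{(w)}(a)=\frac1{2\pi\ii}\int_{\re\theta=\theta_1}\frac{\e^{a\theta}\chi'(\theta)}{(\chi(\theta)-w)^2}\,\dd\theta .
\]
Replacing $\chi$ by $\psi_*$ changes the integrand by a function that is analytic and $O(|\theta|^{-2})$ on $\re\theta\ge\theta_1$, so the integral is unchanged. We then substitute $u=\psi_*(\theta)$ and use $\e^{a\Phi(u)}=\e^{au}G(u)$:
\begin{equation}\label{eq:final}
a\,\e^{-\kappa a}W^{(w)}(a)=\frac1{2\pi\ii}\int_{\mathcal C}\frac{\e^{au}G(u)}{(u-w)^2}\,\dd u,\qquad\mathcal C=\psi_*(\theta_1+\ii\mathbb R).
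\end{equation}
By \eqref{eq:inverse}, $\mathcal C$ is a Lipschitz graph over the imaginary axis, and it passes to the right of $w$.

The numerator in \eqref{eq:final} is bounded to the left of $\mathcal C$. Inside $\Sigma$, this holds because $\re\Phi$ increases along horizontal lines and equals $\theta_1$ on $\mathcal C$. Outside $\Sigma$, it follows from \eqref{eq:GS} for type (S), and from $|G(u)|\le C\e^{-L\re u}$ and $a>L$ for type (P). We may therefore close the contour on the left. By \eqref{eq:GF}, the residue at $w$ is $a\e^{aw}F(w)$. Thus $W^{(w)}(a)=\e^{\kappa a}\e^{aw}F(w)$, which proves (iii).
\end{proof}

Jumps of size at least $a$ do not affect the conditioned process, and neither does an Esscher transform. We show next that there is no other freedom.

\begin{thm}[Uniqueness of the L\'evy realization]\label{thm:unique}
Consider two L\'evy processes with unit drift whose subordinators have L\'evy measures $\nu_1$ and $\nu_2$. If their conditioned processes on $[0,a]$ have the same exit law, then $\nu_2(\dd t)=\e^{-ct}\nu_1(\dd t)$ on $(0,a)$ for some $c\in\mathbb R$.
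\end{thm}

\begin{proof}
By \eqref{eq:levyH}, $W_1^{(w)}(a)=\e^{ac}W_2^{(w)}(a)$ for some $c$, and by symmetry we may assume $c\ge0$. For $w>0$, let $\phi_i(w)\ge w$ be the positive solution of $\psi_i(\theta)=w$. Under the Esscher transform with parameter $\phi_i(w)$, the probability of never entering $(-\infty,0)$ from $a$ is $\e^{-a\phi_i(w)}W_i^{(w)}(a)/\phi_i'(w)$; see \cite[Chapter 8]{Kyp}. By the change of measure, the complementary probability is at most $\e^{-a\phi_i(w)}$. Since $\phi_i'(w)\to1$,
\[
W_i^{(w)}(a)=\phi_i'(w)\,\e^{a\phi_i(w)}+O(1),\qquad w\to\infty .
\]
Integrating, we get $\e^{a\phi_1(w)}=\e^{a(\phi_2(w)+c)}+O(w)$. With $\theta=\phi_2(w)$, this gives $\phi_1(w)=\theta+c+O(\theta\e^{-a\theta})$, and hence
\[
\theta^{-1}\big(\psi_1(\theta+c)-\psi_2(\theta)\big)=O(\e^{-a\theta}),\qquad\theta\to+\infty .
\]
The left side is the Laplace transform of $t\mapsto\psi_1(c)+\nu_2((t,\infty))-\int_{(t,\infty)}\e^{-cy}\nu_1(\dd y)$. A function whose transform is $O(\e^{-a\theta})$ along the positive axis vanishes a.e.\ on $(0,a)$; see \cite[Appendix 2]{Simon}. The claim follows.
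\end{proof}

For finitely many poles, no regularity condition is needed.

\begin{thm}[Finite spectra]\label{thm:finite}
Let $\rho_1,\dots,\rho_n$, $n\ge1$, be complex numbers with positive real parts. There is an irreducible skip-free process satisfying \eqref{eq:product} for some $d\ge0$ if and only if \eqref{eq:BH} holds after renumbering. In that case every sufficiently large $d$ occurs, and the process can be taken to be a conditioned L\'evy process with unit drift on $[0,d]$.
\end{thm}

\begin{proof}
Put $F(w)=\prod_j(1+w/\rho_j)$ and $k(t)=t^{-1}\sum_j\e^{-\rho_jt}$. Under \eqref{eq:BH}, $k\ge0$. Under \eqref{eq:product}, the measure in Theorem \ref{thm:trace} has density $tk(t)$ on $(0,\infty)$, so again $k\ge0$. In both cases $1/F$ is the transform of an infinitely divisible law. As $t\downarrow0$, we have $k(t)\sim n/t$ and $\log F(1/t)=O(\log(1/t))$, so this law is of type (S). Condition (ii) of Theorem \ref{thm:main} is exactly \eqref{eq:BH}.
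\end{proof}

\begin{remark}[Comparison with finite chains]
Let $A$ be the generator of an irreducible finite chain with nontrivial killing, skip-free or not. The eigenvalues of $-A$ satisfy \eqref{eq:BH}, by the Perron--Frobenius theorem and because $\operatorname{tr}\e^{tA}>0$. So each such list is realized by a L\'evy process. The converse fails. The list $(1,2+\ii,2-\ii)$ satisfies \eqref{eq:BH}, since $2\e^{-t}\cos t\ge-2\e^{-\pi/2}>-1$. But a three-state generator has $3\operatorname{tr}A^2\ge(\operatorname{tr}A)^2$, which here would read $21\ge25$.
\end{remark}

We now return to \eqref{eq:aimd}.

\begin{thm}[AIMD processes and diffusions]\label{thm:examples}
Let $\tau$ be the passage time from $0$ to $b>0$ of one of the following processes:
\begin{itemize}
\item[\rm(a)] an AIMD process with any $\lambda>0$ and $p\in(0,1)$, in which case put $d=b$;
\item[\rm(b)] a regular diffusion on $[0,b]$, reflected at $0$, with no killing and with finite scale and speed measures, in which case put $d=0$.
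\end{itemize}
For every sufficiently large $a$, the law of $\tau+a-d$ is the exit law of a conditioned L\'evy process with unit drift on $[0,a]$. In particular, \eqref{eq:aimdlevy} holds.
\end{thm}

\begin{proof}
When stopped at $b$, both processes are irreducible skip-free processes. By Theorem \ref{thm:main}, it suffices to show that the law of $\tau-d$ is of type (P) or (S).

(a) The process spends total time $b$ at its running maximum. The levels $x_0$ at which it collapses from the maximum form a Poisson process of rate $\lambda$ on $(0,b)$. Each such collapse is followed by an independent recovery from $px_0$ to $x_0$. So $\tau-b$ is compound Poisson.

A recovery with $j\ge0$ further collapses, from levels $x_1,\dots,x_j$, lasts $t=(1-p)(x_0+\dots+x_j)$ and has probability $\lambda^j\e^{-\lambda t}\,\dd x_1\cdots\dd x_j$. The admissible levels form the open set
\[
\Delta_j=\{0<x_0<b,\ \ px_{i-1}<x_i<x_0\text{ for }1\le i\le j\}.
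\]
Hence $k(t)=\e^{-\lambda t}\sum_{j\ge0}\lambda^{j+1}\ell_j(t)$, where $\ell_j$ is the density of the image of Lebesgue measure on $\Delta_j$ under the linear form $t$.

Enlarging $\Delta_j$ to $(0,\infty)^{j+1}$ gives $\ell_j(t)\le t^j/((1-p)^{j+1}j!)$, so $k$ is locally bounded. Next, $\ell_0=1/(1-p)$ on $(0,(1-p)b)$. For $j\ge1$, the value $\ell_j(t)$ is proportional to the volume of a section of $\Delta_j$. So $\ell_j$ is lower semicontinuous, and it is positive on $(0,(1-p)(j+1)b)$, as one sees by taking all $x_i$ slightly below $x_0$. Thus $k$ is bounded away from zero on each $(0,K]$, and the law is of type (P).

(b) By \cite{Kent}, $H(w)=\prod_j(1+w/\rho_j)$ with $\rho_j>0$ and $\sum_j1/\rho_j<\infty$. In natural scale, with suitably normalized speed measure $M$, we have $Vf(x)=\int_0^x\dd y\int_{[0,y]}f\,\dd M$. Ordering the two sets of integration variables separately gives $V^n1\le C^n/(n!)^2$. Hence $\log H(w)\le2\sqrt{Cw}$ for $w\ge0$. Since $k(t)\ge\e^{-\rho_1t}/t$, condition \eqref{eq:S} holds, and the law is of type (S).
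\end{proof}

\begin{cor}[Quasi-stationarity in finite time]\label{cor:qsd}
For every $\rho_1>0$ and every sufficiently large $a$, there are a L\'evy process $Y$ with unit drift, a time $t_*<\infty$, a positive function $h_*$ and a probability measure $\pi_*$ on $[0,a)$ such that
\[
\P_x\big(Y_t\in\dd y,\ Y_s\in[0,a)\text{ for all }s\le t\big)=\e^{-\rho_1t}\,h_*(x)\,\pi_*(\dd y)
\]
for all $x\in[0,a)$ and $t>t_*$.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:finite} with $n=1$, and let $X$ be the conditioned process, so that $H(w)=\e^{aw}(1+w/\rho_1)$. Let $f$ be continuous with $f(a)=0$. By \eqref{eq:resolvent}, $(w+\rho_1)U_wf(x)$ is entire of exponential type at most $t_*=a+2m$. It grows at most linearly on the imaginary axis. By the Paley--Wiener--Schwartz theorem, $(\partial_t+\rho_1)\E_x[f(X_t)]=0$ on $(t_*,\infty)$ in the sense of distributions.

By right-continuity, $\E_x[f(X_t)]$ is a constant multiple of $\e^{-\rho_1t}$ there. The constant is the residue of $U_wf(x)$ at $-\rho_1$, namely $h(x)\pi(f)/\pi(h)$ in the notation of the proof of Theorem \ref{thm:perron}. Undoing the Doob transform multiplies the kernel by $W^{(0)}(x)/W^{(0)}(y)$, which preserves its product form.
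\end{proof}

\begin{remark}[An explicit jump density]
In Corollary \ref{cor:qsd} we have $G(u)=(u+\rho_1-1/a)/\rho_1$. Hankel's formula turns \eqref{eq:nu} into
\[
\nu(t)=\frac{\e^{-(\rho_1-1/a)t}\,(\rho_1t)^{-t/a}}{a\,t\,\Gamma(1-t/a)},\qquad0<t<a .
\]
With this $\nu$ in \eqref{eq:psi}, the conditioned crossing time of $[0,a]$ is $a$ plus an exponential variable of rate $\rho_1$.
\end{remark}

\section{Discussion and further research}\label{sec:disc}

\paragraph{The size of the delay.}
Our results allow a large delay, just as the Boyle--Handelman theorem allows many zero eigenvalues. We do not determine the smallest one. Since $m=d+\int_0^\infty tk(t)\,\dd t$, inequality \eqref{eq:JLL} gives a lower bound on $d$ that is valid for every skip-free realization. Tracking the constants in Steps 1--5 would give an upper bound. It would be interesting to know how much delay can be saved by giving up spatial homogeneity.

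\paragraph{Laws outside the two types.}
The results of Section \ref{sec:direct} need no assumption on the law, but we prove the converse only for types (P) and (S). These conditions enter through the control of $G$ at infinity and through \eqref{eq:short}. L\'evy measures with singular parts are not covered, and we do not know a characterization of exit laws that includes them.

\paragraph{Applications and future directions.}
Formula \eqref{eq:nu} produces storage and risk models whose crossing times have a prescribed rational transform, up to the delay. In the other direction, Theorem \ref{thm:examples} limits what can be learned from data. Bottom-to-top passage times that are observed with an unknown constant latency cannot distinguish an AIMD process from a conditioned L\'evy process. A natural next problem is to prescribe the upward and downward exit laws together. Theorem \ref{thm:unique} leaves little freedom for this among L\'evy processes, so state-dependent jumps of the kind studied in \cite{HKPS} are the natural candidates.

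\end{document}
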